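\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\rmD}{\mathrm{D}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator*{\mini}{minimize}

\title{Irremovable degeneracy in nonlinear optimization \\ on Riemannian manifolds: \\ topological obstructions and the role of stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

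\begin{document}

\maketitle

\begin{abstract}
We determine when a degenerate problem with a smooth feasible set can be repaired by rewriting its constraints. A closed connected submanifold can be described by equalities and inequalities for which the complementary approximate Karush--Kuhn--Tucker (KKT) conditions imply the KKT conditions if and only if its normal bundle is trivial. In fact, every such description contains constraints whose gradients form a global frame of that bundle. The same criterion decides whether some description has Lagrange multipliers and permits superlinear steps of ordinary sequential quadratic programming (SQP). It also identifies the regular Riemannian problems that have a regular Euclidean reformulation. The failure can be total. For a compact connected submanifold of $\R^d$ with odd Euler characteristic, and any analytic defining equations for which the KKT conditions are necessary, every feasible point is an approximate KKT point of every objective function. Stabilized SQP meets no such obstruction: with a local phase added, it converges quadratically to a KKT pair unless it accumulates at an infeasible stationary point.
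\end{abstract}

{\bf keywords:} degenerate problem, constraint qualification, sequential optimality condition, stabilized SQP method, normal bundle, Riemannian optimization

\section{Introduction}
The subject of this paper is the Riemannian nonlinear programming problem
\begin{align}\label{pro}
\begin{aligned}
& \mini_{x \in \M} && f(x) \\
& \mbox{subject to} && g(x) = 0, \quad h(x) \geq 0.
\end{aligned}
\end{align}
Here $\M$ is a connected and complete Riemannian manifold of dimension $d$, possibly $\R^d$, and $f \colon \M \to \R$, $g \colon \M \to \R^m$, and $h \colon \M \to \R^{\ell}$ are of class $C^2$. We write $X$ for the feasible set and call $(g,h)$ a \emph{description} of $X$. The minimizers do not depend on the description, but the behavior of algorithms does.

Many algorithms are known to reach points that satisfy a sequential optimality condition. Examples are the approximate Karush--Kuhn--Tucker (AKKT) conditions~\cite{AHM,YS} and the stronger complementary AKKT (CAKKT) conditions~\cite{AMS}. A constraint qualification (CQ) is then used to pass to the KKT conditions. The linear independence CQ (LICQ) and the Mangasarian--Fromovitz CQ (MFCQ) serve this purpose. So do the constant rank and constant positive linear dependence conditions, their relaxations, and the cone-continuity property~\cite{AMRS16}. All of these imply CAKKT-regularity, the weakest condition under which CAKKT points are KKT points~\cite{AMRS18}. Riemannian versions of many CQs are given in~\cite{ACFH,BH}.

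Degeneracy also affects sequential quadratic programming (SQP). Wright~\cite{Wright} introduced stabilized SQP to recover fast local convergence, and its local theory now needs no CQ~\cite{FS,IS,WWH}. On manifolds, Obara, Okuno, and Takeda~\cite{OOT} analyzed an ordinary SQP method (RSQP) under CQs. Yamakawa and Oka~\cite{YO} then proposed a stabilized method (RSSQP). They proved, without a CQ, that it accumulates at a KKT point, an AKKT point, or an infeasible stationary point, and they left its local rate open.

These developments raise a basic question. Can degeneracy be avoided by describing the feasible set more carefully? For complementarity constraints, where the AKKT conditions are known to be too weak~\cite{AHSS}, the set itself is singular. For a smooth feasible set there is no local difficulty, because the LICQ can be arranged near each point. Local reductions of weak CQs to the MFCQ are studied by Lu~\cite{Lu} and by Andreani, da Rosa, and Secchin~\cite{ARS}. Globally, it is classical that a regular level set has a trivial normal bundle; see~\cite{BK,MS}. That observation concerns only the LICQ. Weak CQs allow redundant equations, equations split into inequalities, and active sets that vary along $X$, which are the natural devices for patching local descriptions together.

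We prove that this freedom does not help, and that stabilization does. The results are as follows.
\begin{itemize}
\item If a description of a connected submanifold is CAKKT-regular, then a fixed subfamily of its constraints, read as equalities, defines the submanifold in a neighborhood and satisfies the LICQ everywhere on it. The same is true if multipliers exist and the linearized constraints permit superlinear steps (Theorem~\ref{thm:frame}). Hence all CQs between the LICQ and CAKKT-regularity can be achieved on exactly the same submanifolds, namely those with a trivial normal bundle (Theorem~\ref{thm:main}).
\item A problem satisfying the MFCQ on $\M$ has a CAKKT-regular Euclidean reformulation, in any number of variables, if and only if $T\M$ is stably trivial over $X$ (Corollary~\ref{cor:euclid}). This excludes almost all Grassmannians.
\item For equality or analytic constraints on an obstructed compact set, generic objective functions have nonstationary CAKKT points (Theorem~\ref{thm:generic}). For analytic equalities, ordinary SQP loses its superlinear estimate at every feasible point, and Stiefel--Whitney classes measure the failure (Theorems~\ref{thm:every} and~\ref{thm:rank}). In $\R^d$, an odd Euler characteristic makes the AKKT conditions vacuous (Corollary~\ref{cor:euler}).
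\item Every closed submanifold has descriptions on which the RSSQP method, with a local phase added, converges quadratically to a KKT pair unless it accumulates at an infeasible stationary point (Theorem~\ref{thm:rssqp}).
\end{itemize}
To our knowledge, the first three groups of results are new even for $\M=\R^d$. The last one adapts known Euclidean arguments, credited in Section~\ref{sec:rssqp}, and completes the separation between the two SQP methods.

Section~\ref{sec:pre} fixes the terminology, and Section~\ref{sec:sqp} recalls the two subproblems. Section~\ref{sec:top} proves the obstruction and its consequences. Section~\ref{sec:rssqp} treats the stabilized method, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Smooth means $C^\infty$. Submanifolds are smooth, embedded, and without boundary, and ``closed'' means closed as a subset. The normal bundle of a submanifold $S$ is $NS$. A vector bundle is \emph{stably trivial} if its sum with some trivial bundle is trivial. We write $R$ for a smooth retraction and $\partial$ for Clarke's subdifferential~\cite{Clarke}. The absolute value and the positive part $[\,\cdot\,]_+$ of a vector are taken componentwise. The letter $K$ denotes positive constants that may change between occurrences. The Lagrange function is $L(x,y,z) \coloneqq f(x)-y^\top g(x)-z^\top h(x)$.

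\begin{definition}[\cite{AMS,YS}]
A point $p\in X$ is a KKT point if $\grad_x L(p,y,z)=0$ and $\langle z,h(p)\rangle=0$ for some $y\in\R^m$ and $z\in\R^\ell_+$. It is an AKKT point if there exist $x_k\to p$, $y_k\in\R^m$, and $z_k\in\R^\ell_+$ with
\[
\|\grad_x L(x_k,y_k,z_k)\|\to0, \qquad \langle z_k,[h(x_k)]_+\rangle\to0.
\]
It is a CAKKT point if these sequences can be chosen so that $\langle |y_k|,|g(x_k)|\rangle+\langle z_k,|h(x_k)|\rangle\to0$.
\end{definition}

Put $c\coloneqq(g,-g,h)\colon\M\to\R^q$, so that $X=\{c\ge0\}$. Then $p\in X$ is a CAKKT point if and only if there exist $x_k\to p$ and $\lambda_k\in\R^q_+$ with
\begin{align}\label{eq:cakkt}
\|\grad f(x_k)-\rmD c(x_k)^*[\lambda_k]\|\to0, \qquad \langle\lambda_k,|c(x_k)|\rangle\to0.
\end{align}
This condition can be checked with Euclidean gradients in any chart.

\begin{definition}[\cite{ACFH,AMRS18}]
A description is CAKKT-regular at $p\in X$ if, for every objective function, the CAKKT conditions at $p$ imply the KKT conditions at $p$. It is quasinormal at $p$ if there are no $\lambda\in\R^q_+\setminus\{0\}$ and $x_k\to p$ such that $\rmD c(p)^*[\lambda]=0$ and $c_j(x_k)<0$ for all $k$ whenever $\lambda_j>0$.
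\end{definition}

When no point is named, a CQ is required at every feasible point.

\begin{definition}
A smooth piece of $X$ is a nonempty, connected, relatively open subset $S\subset X$ that is a submanifold of $\M$. We write $n$ for its dimension and $\kappa\coloneqq d-n$.
\end{definition}

Let $p\in S$. Choose a parametrization $\psi$ of $S$ with $\psi(0)=p$ and $\rmD\psi(0)$ isometric, and a local orthonormal frame $E_1,\dots,E_\kappa$ of $NS$. The map $(s,t)\mapsto\exp_{\psi(s)}(\sum_i t_iE_i)$ defines an \emph{adapted chart} near $p$. In this chart $X=\{t=0\}$, and the metric at the origin is Euclidean. We use $\nabla$ for Euclidean gradients in the chart and put $\nabla c(x)\lambda\coloneqq\sum_j\lambda_j\nabla c_j(x)$.

A constraint that is active at $p$ attains its minimum over $S$ there, so its gradient is normal to $S$. The Guignard CQ (GCQ)~\cite{BH} at $p$ reads
\begin{align}\label{eq:gcq}
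\operatorname{cone}\{\grad c_j(p);\ c_j(p)=0\}=N_pS.
\end{align}
It holds if and only if $p$ is a KKT point of every objective function that has a local minimum on $X$ at $p$. For the ``if'' part, take $f=\|s\|^2+\langle\nu,t\rangle$ near $p$ with arbitrary $\nu\in\R^\kappa$. Thus the GCQ is the least one must ask of a description if multipliers are to exist. It follows from quasinormality~\cite{ACFH}. It also follows from CAKKT-regularity, because local minimizers are CAKKT points~\cite{AMS}.

For $\ell=0$, condition~\eqref{eq:gcq} means $\ker\rmD g(p)=T_pS$, that is, $\rmD_tg(0)$ is injective. Both $g(s,t)$ and $\rmD_tg(s,t)t$ equal $\rmD_tg(0)t+o(\|t\|)$ as $(s,t)\to0$. Hence, for $x=(s,t)$ near $p$,
\begin{align}\label{eq:eb}
\|t\|\le K\|g(x)\|, \qquad \|g(x)\|\le K\|\rmD g(x)^*[g(x)]\|.
\end{align}

\section{Ordinary and stabilized SQP subproblems}\label{sec:sqp}
At a point $x$, the RSQP method minimizes a quadratic model over the linearized feasible set
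\[
\Lin(x)\coloneqq\{\xi\in T_x\M;\ c(x)+\rmD c(x)[\xi]\ge0\}.
\]
The following quantity bounds the progress of such a step, whatever the objective function and the Hessian approximation are.

\begin{definition}
The contraction modulus of a description at $p\in X$ is
\[
\gamma(p)\coloneqq\limsup_{x\to p,\ x\ne p}\ \frac{\inf\{\|\xi-\exp_x^{-1}p\|;\ \xi\in\Lin(x)\}}{\dist(x,p)}, \qquad \inf\emptyset\coloneqq\infty.
\]
\end{definition}

If $\|\xi\|=O(\dist(x,p))$, then $\dist(R_x(\xi),p)=\|\xi-\exp_x^{-1}p\|+o(\dist(x,p))$. With the exact multiplier in the Hessian, the usual local theory of SQP gives a step of this size with $\dist(R_x(\xi),p)=o(\dist(x,p))$. This superlinear estimate is therefore possible only if $\gamma(p)=0$.

The stabilized subproblem relaxes the linearization. For $\ell=0$, it is
\begin{align}\label{pro:stab}
\begin{aligned}
&\mini_{(\xi,\zeta)\in T_x\M\times\R^m} && \langle\grad f(x),\xi\rangle+\tfrac12\langle H[\xi],\xi\rangle+\tfrac\sigma2\|\zeta\|^2\\
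&\mbox{subject to} && g(x)+\rmD g(x)[\xi]+\sigma(\zeta-y)=0,
\end{aligned}
\end{align}
where $y$ is a multiplier estimate, $H$ is self-adjoint, and $\sigma>0$. With $\delta\coloneqq\zeta-y$, its stationary points are the solutions of
\begin{align}\label{eq:stab}
H[\xi]-\rmD g(x)^*[\delta]=-\grad_xL(x,y), \qquad \rmD g(x)[\xi]+\sigma\delta=-g(x).
\end{align}
We denote the KKT residual by $r(x,y)\coloneqq\|g(x)\|+\|\grad_xL(x,y)\|$.

\section{Topological obstruction and its consequences}\label{sec:top}
Fix a description and a smooth piece $S$, and let $A\coloneqq\{j;\ c_j=0\text{ on }S\}$. We say that the description \emph{contains a frame} on $S$ if there is $I\subset A$ such that $\{\grad c_j(x)\}_{j\in I}$ is a basis of $N_xS$ for every $x\in S$. In that case $NS$ is trivial, and the equations $c_j=0$ $(j\in I)$ define $S$ in a neighborhood and satisfy the LICQ.

\subsubsection*{Test functions}
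For a nonempty $T\subset A$, let $\Delta_T$ be the set of probability vectors in $\R^q$ supported in $T$, and define
\[
\beta_T(x)\coloneqq\min_{\lambda\in\Delta_T}\|\rmD c(x)^*[\lambda]\|^2 \qquad (x\in S).
\]
This function vanishes exactly where the gradients indexed by $T$ are positively linearly dependent. We say that the active set is \emph{constant} if $c_j>0$ on $S$ for all $j\notin A$.

A \emph{test function of the first kind} is a restriction $c_j|_S$. If the active set is constant, each $\beta_T$ is called a \emph{test function of the second kind}. Test functions are nonnegative and locally Lipschitz. The first lemma shows that their gradients along $S$ can be reproduced by multipliers, at a complementarity cost proportional to the function value.

\begin{lemma}\label{lem:rep}
Suppose that the GCQ holds on $S$. Let $\beta$ be a test function, and take an adapted chart at $p\in S$. There is $K>0$ such that the following holds for all $s$ near $0$. Let $w\in\partial\beta(s)$, $\nu\in\R^\kappa$, $\epsilon>0$, and $\mu\in\R$, with $\mu\ge0$ if $\beta$ is of the first kind. Then there exist $x$ and $\lambda\in\R^q_+$ such that $\|x-(s,0)\|\le\epsilon$ and
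\begin{gather}
\|\nabla c(x)\lambda-(\mu w,\nu)\|+\langle\lambda,|c(x)|\rangle\le K|\mu|\beta(s)+\epsilon, \label{eq:rep1}\\
\langle\lambda,c(x)\rangle\le|\mu|\beta(s)+\epsilon. \label{eq:rep2}
\end{gather}
\end{lemma}

\begin{proof}
First let $\beta=c_j|_S$, and take $x=(s,0)$. By~\eqref{eq:gcq}, there is $\lambda'\ge0$, supported on the constraints active at $x$, with $\nabla c(x)\lambda'=(0,\nu-\mu\nabla_tc_j(x))$. Let $\lambda$ be $\lambda'$ with $\mu$ added to its $j$-th entry. Then $\nabla c(x)\lambda=(\mu w,\nu)$ and $\langle\lambda,|c(x)|\rangle=\langle\lambda,c(x)\rangle=\mu\beta(s)$.

Now let $\beta=\beta_T$ be of the second kind. All multipliers below are supported in $A$. For $j\in A$, we have $\nabla c_j(s,0)=(0,a_j(s))$ with $a_j$ of class $C^1$, and $\beta(s)=\min_{\lambda\in\Delta_T}\|\sum_j\lambda_ja_j(s)\|^2$.

Since the active set is constant, the vectors $a_j(0)$ positively span $\R^\kappa$. Hence there is $K_0>0$ with $\max_{j\in A}\langle a_j(s),v\rangle\ge\|v\|/K_0$ for all $v$ and all $s$ near $0$. The convex hull of the $a_j(s)$ then contains the ball of radius $1/K_0$. Consequently,
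\begin{align}\label{eq:span}
\text{every } v\in\R^\kappa \text{ equals } \textstyle\sum_j\lambda_ja_j(s) \text{ for some } \lambda\ge0 \text{ with } \sum_j\lambda_j\le K_0\|v\|.
\end{align}

Fix $s$. Let $u$ be the element of least norm in the convex hull of $\{a_j(s)\}_{j\in T}$, so that $\beta(s)=\|u\|^2$. By the Danskin--Clarke formula~\cite[Section~2.8]{Clarke}, $\partial\beta(s)$ is the convex hull of the vectors $2\sum_j\lambda_j\rmD a_j(s)^\top u$, where $\lambda$ ranges over the minimizers. These minimizers form a convex set, and the expression is linear in $\lambda$. Thus a single $\bar\lambda\in\Delta_T$ satisfies
\[
\textstyle\sum_j\bar\lambda_ja_j(s)=u, \qquad w=2\sum_j\bar\lambda_j\rmD a_j(s)^\top u.
\]
The minimality of $u$ gives $\langle a_j(s),u\rangle\ge\|u\|^2$ for $j\in T$, and so $\sum_j\bar\lambda_j|\langle a_j(s),u\rangle|=\beta(s)$.

Apply~\eqref{eq:span} to $v=-u$ to obtain $\lambda'$, and put $\zeta\coloneqq\bar\lambda+\lambda'$. The $a_j$ and $\rmD a_j$ are locally bounded, and $\sum_j\lambda'_j\le K_0\|u\|$. Therefore
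\begin{align}\label{eq:zeta}
\sum_j\zeta_ja_j(s)=0, \qquad \Big\|2\sum_j\zeta_j\rmD a_j(s)^\top u-w\Big\|+2\sum_j\zeta_j|\langle a_j(s),u\rangle|\le K\beta(s),
\end{align}
with $K$ independent of $s$.

The $C^2$ function $\Gamma\coloneqq\langle\zeta,c\rangle$ vanishes at $(s,0)$ together with its gradient. Let $x_\tau\coloneqq(s,\tau\mu u)$. As $\tau\downarrow0$, Taylor's formula gives, for some $\nu'\in\R^\kappa$,
\begin{gather*}
\frac2\tau\nabla\Gamma(x_\tau)\to\Big(2\mu\sum_j\zeta_j\rmD a_j(s)^\top u,\ \nu'\Big), \qquad \frac2\tau\Gamma(x_\tau)\to0,\\
\frac2\tau\langle\zeta,|c(x_\tau)|\rangle\to2|\mu|\sum_j\zeta_j|\langle a_j(s),u\rangle|.
\end{gather*}
Apply~\eqref{eq:span} to $v=\nu-\nu'$ to obtain $\lambda''$, which does not depend on $\tau$. Then $\nabla c(x_\tau)\lambda''\to(0,\nu-\nu')$ and $\langle\lambda'',|c(x_\tau)|\rangle\to0$. By~\eqref{eq:zeta}, the pair $x=x_\tau$, $\lambda=2\zeta/\tau+\lambda''$ has the required properties for small $\tau$.
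\end{proof}

We can now locate points where both the CAKKT conditions and the linearization break down.

\begin{proposition}\label{prop:defect}
Suppose that the GCQ holds on $S$. Let $p$ belong to the boundary in $S$ of the zero set of a test function $\beta$. Then the description is not CAKKT-regular at $p$, and $\gamma(p)\ge1/2$.
\end{proposition}

\begin{proof}
In an adapted chart at $p$, we have $\beta(s)\le K\|s\|^2$. For the first kind, this holds because $\beta$ is a nonnegative $C^2$ function with $\beta(0)=0$. For the second kind, it holds because $\sqrt\beta$ is locally Lipschitz.

Fix $\alpha\in(1,2)$. The function $\beta(s)/\|s\|^\alpha$, extended by zero at the origin, is continuous. For large $k$, its maximum over $\|s\|\le1/k$ is positive and is attained at some $s_k\ne0$. Write $s_k=\rho_ke_k$ with $\rho_k>0$ and $\|e_k\|=1$. The necessary condition for maximizing $\log\beta(s)-\alpha\log\|s\|$ over the ball gives $w_k\in\partial\beta(s_k)$ and $\eta_k\ge0$ with
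\[
w_k=\beta(s_k)\Big(\frac{\alpha}{\rho_k}+\eta_k\Big)e_k.
\]
For $\mu_k\coloneqq1/\|w_k\|$, we obtain $\mu_kw_k=e_k$ and $\mu_k\beta(s_k)\le\rho_k/\alpha$. Lemma~\ref{lem:rep} with $\nu=0$ and $\epsilon=\rho_k^2$ yields $x_k$ and $\lambda_k\ge0$ such that
\begin{gather*}
x_k=\rho_k(e_k,0)+O(\rho_k^2), \qquad v_k\coloneqq\nabla c(x_k)\lambda_k=(e_k,0)+O(\rho_k),\\
\langle\lambda_k,|c(x_k)|\rangle=O(\rho_k), \qquad \langle\lambda_k,c(x_k)\rangle\le\rho_k/\alpha+\rho_k^2.
\end{gather*}
Pass to a subsequence with $e_k\to e$, and take any $f$ with $\nabla f(0)=(e,0)$. By~\eqref{eq:cakkt}, $p$ is a CAKKT point. It is not a KKT point, because $\grad f(p)$ is not normal to $S$.

Next, every $\xi\in\Lin(x_k)$ satisfies $\langle v_k,\xi\rangle\ge-\langle\lambda_k,c(x_k)\rangle$. Hence, uniformly in $\xi$,
\[
\|v_k\|\,\|x_k+\xi\|\ge\langle v_k,x_k+\xi\rangle\ge(1-1/\alpha)\rho_k-O(\rho_k^2).
\]
In the chart, $\exp_x^{-1}p=-x+O(\|x\|^2)$ and the metric at $0$ is Euclidean. It follows that $\gamma(p)\ge1-1/\alpha$. Letting $\alpha\uparrow2$ completes the proof.
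\end{proof}

The next lemma covers the case in which no such boundary point exists. Its proof is polyhedral and appears in Appendix~\ref{app}.

\begin{lemma}\label{lem:poly}
Suppose that $\{\grad c_j(x_0)\}_{j\in A}$ positively spans $N_{x_0}S$ at some $x_0\in S$, and that each $\beta_T$ vanishes either everywhere or nowhere on $S$. Then the description contains a frame on $S$.
\end{lemma}

\subsubsection*{Main theorems}

\begin{theorem}\label{thm:frame}
Let $S$ be a smooth piece of the feasible set of~\eqref{pro}. Suppose that at each $p\in S$, either the description is CAKKT-regular, or the GCQ holds and $\gamma(p)<1/2$. Then the description contains a frame on $S$. In particular, $NS$ is trivial.
\end{theorem}

\begin{proof}
The GCQ holds on $S$ in both cases. By Proposition~\ref{prop:defect}, the zero set of each test function has empty boundary. Since $S$ is connected, that set is empty or equal to $S$. For the test functions of the first kind, this says that the active set is constant. Hence every $\beta_T$ is a test function, and the gradients indexed by $A$ positively span each normal space. Lemma~\ref{lem:poly} now applies.
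\end{proof}

\begin{theorem}\label{thm:main}
For a closed connected submanifold $X\subset\M$, the following assertions are equivalent:
\begin{description}
\item[{\rm (i)}] the normal bundle $NX$ is trivial;
\item[{\rm (ii)}] $X$ has a description that satisfies the LICQ;
\item[{\rm (iii)}] $X$ has a CAKKT-regular description;
\item[{\rm (iv)}] $X$ has a description that satisfies the GCQ and $\gamma=0$ on $X$;
\item[{\rm (v)}] $X$ has a description that satisfies the GCQ and $\gamma<1/2$ on $X$.
\end{description}
\end{theorem}

\begin{proof}
Assume (i). A tubular neighborhood $U$ of $X$ carries a submersion $G\colon U\to\R^\kappa$ with zero set $X$. Take a smooth cutoff function $\varphi$ that is supported in $U$ and equal to $1$ near $X$. Then $g\coloneqq\varphi G$ and $h\coloneqq2\varphi-1$ describe $X$, the inequality is inactive, and the LICQ holds. Moreover, $g(x)+\rmD g(x)[\exp_x^{-1}p]=O(\dist(x,p)^2)$ for $p\in X$, so the surjectivity of $\rmD g(p)$ gives $\gamma(p)=0$. This proves (ii) and (iv).

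The implication from (ii) to (iii) is standard~\cite{AMRS18}, and (iv) implies (v). By Theorem~\ref{thm:frame}, each of (iii) and (v) implies (i).
\end{proof}

A \emph{Euclidean reformulation} of~\eqref{pro} consists of a proper smooth embedding $\iota\colon\M\to\R^N$ and a description of $\iota(X)$ in $\R^N$. The number $N$, the embedding, and the description are all arbitrary.

\begin{corollary}\label{cor:euclid}
Suppose that $g$ and $h$ are smooth and satisfy the MFCQ on $X\ne\emptyset$. Then~\eqref{pro} has a CAKKT-regular Euclidean reformulation if and only if $T\M|_X$ is stably trivial. In that case, it has one that satisfies the MFCQ.
\end{corollary}

\begin{proof}
Suppose that a CAKKT-regular reformulation exists, and put $X_0\coloneqq\{g=0,\ h>0\}$. The components of $\iota(X_0)$ are smooth pieces of $\iota(X)$, so their normal bundles in $\R^N$ are trivial by Theorem~\ref{thm:frame}. Hence $TX_0$ is stably trivial, and so is $T\M|_{X_0}\cong TX_0\oplus\R^m$.

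Let $Y\supset X$ be the manifold of points where $g=0$ and $\rmD g$ is surjective. The MFCQ and a partition of unity give a vector field $V$ on $Y$ with $\rmD h_j(x)[V(x)]>0$ whenever $x\in X$ and $h_j(x)=0$. After multiplication by a positive function, $V$ is complete. A trajectory that starts in $X$ enters $X_0$ immediately, and it cannot leave because no $h_j$ can decrease to zero. Thus the identity of $X$ is homotopic to a map into $X_0$, and $T\M|_X$ is stably trivial.

Conversely, suppose that $T\M|_X$ is stably trivial, and embed $\M$ properly in $\R^N$. After increasing $N$, the normal bundle of $\M$ is trivial over $X$, and hence over a neighborhood of $X$ in $\M$. Let $U$ be a tubular neighborhood of the latter, with projection $\pi$ and fiber coordinate $G$. Let $\varphi$ be a cutoff function supported in $U$ and equal to $1$ near $X$. The constraints
\[
\varphi G=0,\quad \varphi\,(g\circ\pi)=0,\quad \varphi\,(h\circ\pi)\ge0,\quad 2\varphi-1\ge0
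\]
describe $X$ and satisfy the MFCQ.
\end{proof}

\subsubsection*{Generic objective functions}
Proposition~\ref{prop:defect} uses a specially chosen objective function. We next show that the failure is typical under the following condition:
\begin{align}\label{eq:nd}
\text{the zero set of each $h_j|_X$ is either $X$ or nowhere dense in $X$.}
\end{align}
It holds if $\ell=0$, and also if $X$ is a connected analytic submanifold and $h$ is analytic.

\begin{theorem}\label{thm:generic}
Let $X$ be a compact connected submanifold with nontrivial normal bundle. Every description of $X$ that satisfies the GCQ and~\eqref{eq:nd} has the following properties.
\begin{description}
\item[{\rm (i)}] It fails to be quasinormal at some point.
\item[{\rm (ii)}] There is a closed nowhere dense set $Z\subset X$ that contains a CAKKT point of every objective function.
\item[{\rm (iii)}] For an open and dense set of $f\in C^2(\M)$, some CAKKT point is not a critical point of $f|_X$.
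\end{description}
\end{theorem}

\begin{proof}
By~\eqref{eq:nd}, there is a point of $X$ at which only the constraints in $A$ are active. Their gradients positively span the normal space there. Since $NX$ is nontrivial, Lemma~\ref{lem:poly} gives $T\subset A$ such that $\beta_T$ vanishes somewhere but not everywhere.

(i) Let $p$ be a boundary point of $\{\beta_T=0\}$. There is $\lambda\in\Delta_T$ with $\rmD c(p)^*[\lambda]=0$. In an adapted chart, there are points $s$ arbitrarily near $0$ with $\beta_T(s)>0$. With $a_j$ and $u$ defined as in the proof of Lemma~\ref{lem:rep}, we have $\langle a_j(s),u\rangle\ge\|u\|^2>0$ for all $j\in T$. Hence $c_j(s,-\tau u)<0$ for all $j\in T$ and small $\tau>0$, and quasinormality fails at $p$.

(ii) Suppose first that the active set is not constant. Choose $\beta=c_j|_X$ whose zero set $Z$ is nonempty and nowhere dense. Given $f$, let $p_k$ maximize $f-k\beta$ on $X$, and put $\mu_k\coloneqq k$. We have $0\le k\beta(p_k)\le f(p_k)-\max_Zf$. Thus all accumulation points of $\{p_k\}$ lie in $Z$, and the same inequality gives $\mu_k\beta(p_k)\to0$.

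Suppose next that the active set is constant. Let $\beta\coloneqq\beta_T$, and let $Z$ be the boundary of its zero set, which is closed and nowhere dense. Let $p_k$ maximize $f-k^{-1}(\log\beta+k)^2$ on $\{\beta>0\}$. A maximizer exists because the function tends to $-\infty$ as $\beta\to0$. For large $k$, the function $\beta$ takes the value $e^{-k}$ because $X$ is connected. Therefore
\[
|\log\beta(p_k)+k|\le\sqrt{kB}, \qquad B\coloneqq\max_Xf-\min_Xf.
\]
Hence $0<\beta(p_k)\to0$, and all accumulation points lie in $Z$. The numbers $\mu_k\coloneqq2(\log\beta(p_k)+k)/(k\beta(p_k))$ satisfy $|\mu_k|\beta(p_k)\le2\sqrt{B/k}\to0$.

In either case, pass to a subsequence with $p_k\to p\in Z$, and write $p_k=(s_k,0)$ in an adapted chart at $p$. Optimality gives $\nabla_sf(p_k)=\mu_kw_k$ for some $w_k\in\partial\beta(s_k)$. Lemma~\ref{lem:rep} with $\nu=\nabla_tf(p_k)$ and $\epsilon=1/k$ produces sequences satisfying~\eqref{eq:cakkt}.

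(iii) The functions $f$ for which $f|_X$ has no critical point in the compact set $Z$ form an open set. This set is dense. Indeed, $f|_X$ can be approximated by a Morse function, whose finitely many critical points can be moved off $Z$ by a diffeomorphism close to the identity. Assertion (ii) finishes the proof.
\end{proof}

\subsubsection*{Analytic equality constraints}
In the next two theorems, $\M$ and $g$ are real analytic, $\ell=0$, the set $X$ is a connected submanifold, and the GCQ holds. Then $X$ is analytic, since it is locally defined by $\kappa$ components of $g$ with independent gradients. Completeness of $\M$ is not used.

\begin{theorem}\label{thm:every}
Suppose that $NX$ is nontrivial. Then $\gamma(p)\ge1/2$ at every $p\in X$. Moreover, for each $p\in X$ and almost every $x_0\in\M$, no $C^1$ curve with $x(0)=x_0$ and $\dot x(\tau)\in\Lin(x(\tau))$ converges to $p$ as $\tau\to\infty$.
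\end{theorem}

\begin{proof}
Let $W\coloneqq\im\rmD g(p)$, which has dimension $\kappa$. If $\im\rmD g(x)\subset W$ for all $x\in X$, the isomorphisms $\rmD g(x)\colon N_xX\to W$ would trivialize $NX$. Hence there is $b\perp W$ such that the differential of $g_0\coloneqq\langle b,g\rangle$ vanishes at $p$ but not on all of $X$. By analyticity, $p$ is a boundary point in $X$ of its zero set.

Appending the equation $g_0=0$ changes neither the GCQ nor the sets $\Lin(x)$. For the enlarged description, $\|\grad g_0\|^2$ restricted to $X$ is a test function of the second kind. Proposition~\ref{prop:defect} gives $\gamma(p)\ge1/2$.

In an adapted chart at $p$, we have $g_0(s,0)=0$ and $\nabla g_0(0)=0$. Together with~\eqref{eq:eb}, this gives $|g_0(x)|\le K\|x\|\,\|g(x)\|$. A curve as in the statement satisfies $g(x(\tau))=e^{-\tau}g(x_0)$. If it converges to $p$, then $|g_0(x_0)|\le K\|x(\tau)\|\,\|g(x_0)\|\to0$. Thus $x_0$ lies in the zero set of the nonzero analytic function $g_0$, which has measure zero.
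\end{proof}

The curves in Theorem~\ref{thm:every} include the trajectories of continuous-time SQP, for any objective function and any Hessian approximation.

To quantify the failure, let $w_i\in H^i(X;\mathbb Z/2)$ be the Stiefel--Whitney classes of $NX$. The dual classes $\bar w_i$ are defined by $(\sum_iw_i)(\sum_i\bar w_i)=1$. The following proof is modeled on the classical Hopf--Stiefel argument for nonsingular bilinear maps.

\begin{theorem}\label{thm:rank}
Suppose that $\bar w_j\ne0$ for some $j\ge1$. Then $\rank\rmD g(x)\ge\kappa+j$ for almost every $x\in\M$. At such points, $\Lin(x)$ is empty or has dimension at most $n-j$. Moreover, each $p\in X$ has a subspace $V_p\subset T_p\M$ of dimension $\kappa+j$ such that $p$ is an AKKT point whenever $\grad f(p)\in V_p$.
\end{theorem}

\begin{proof}
Let $\mathbb P$ be the bundle of lines in $NX$, let $E\to\mathbb P$ be the tautological line bundle, and let $\omega\coloneqq w_1(E)$. By the projective bundle theorem~\cite{Hus}, $H^*(\mathbb P;\mathbb Z/2)$ is free over $H^*(X;\mathbb Z/2)$ with basis $1,\omega,\dots,\omega^{\kappa-1}$, and $\sum_{l=0}^\kappa w_l\omega^{\kappa-l}=0$.

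Let $b_i$ be the coefficient of $\omega^{\kappa-1}$ in $\omega^{\kappa-1+i}$, so that $b_0=1$ and $b_i=0$ for $i<0$. Multiplying the relation by $\omega^{i-1}$ gives $\sum_lw_lb_{i-l}=0$ for $i\ge1$. Hence $b_i=\bar w_i$. In particular, $\omega^{a}\ne0$ for $a\coloneqq\kappa-1+j$.

Define $\Lambda(x,v)\coloneqq\rmD g(x)[v]$ on the manifold $N^\circ$ of nonzero normal vectors. By the GCQ, $\Lambda$ never vanishes. Therefore $(B,x,v)\mapsto B\Lambda(x,v)$ is a submersion from $\R^{a\times m}\times N^\circ$ to $\R^a$. By parametric transversality, we can fix $B$ such that $0$ is a regular value of $B\Lambda$.

Since $B\Lambda$ is linear in $v$, it defines a section of $(E^*)^{\oplus a}$. The top Stiefel--Whitney class of this bundle is $\omega^a\ne0$, so $B\Lambda$ vanishes at some $(x,v)\in N^\circ$. At this point, $B$ maps $\im\rmD\Lambda(x,v)$ onto $\R^a$. It also annihilates the nonzero vector $\Lambda(x,v)$, which belongs to that image by homogeneity in $v$. Thus $\rank\rmD\Lambda(x,v)\ge a+1=\kappa+j$.

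As $\tau\to0$, the maps $(x,v)\mapsto g(\exp_x(\tau v))/\tau$ converge to $\Lambda$ locally in $C^1$. Hence $\rank\rmD g\ge\kappa+j$ at some point. Because $\M$ is connected and $g$ is analytic, this holds almost everywhere. The assertion on $\Lin(x)$ follows.

Finally, take such points $x_k\to p$ and subspaces $V_k\subset\im\rmD g(x_k)^*$ of dimension $\kappa+j$. Along a subsequence, $V_k$ converges to a subspace $V_p$. If $\grad f(p)\in V_p$, then the distance from $\grad f(x_k)$ to $\im\rmD g(x_k)^*$ tends to zero, which is the AKKT condition.
\end{proof}

\begin{corollary}\label{cor:euler}
Let $X\subset\R^d$ be a compact connected analytic submanifold of dimension $n\ge1$. Call $g$ admissible if it is analytic on a connected open neighborhood of $X$, has zero set $X$, and satisfies the GCQ.
\begin{description}
\item[{\rm (i)}] If the Euler characteristic $\chi(X)$ is odd, every admissible $g$ has $\rank\rmD g=d$ almost everywhere. Every feasible point is then an AKKT point of every objective function. At almost every $x$, the ordinary SQP step either does not exist or does not depend on the objective function.
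\item[{\rm (ii)}] If $\chi(X)$ is even, some admissible $g$ has only $d-1$ components, and hence rank less than $d$.
\end{description}
\end{corollary}

\begin{proof}
Since $TX\oplus NX$ is trivial, $\bar w_n=w_n(TX)$. This class is nonzero exactly when $\chi(X)$ is odd~\cite[\S11]{MS}. Theorem~\ref{thm:rank} with $j=n$ gives (i).

For (ii), we first note that $TX\oplus\R\cong Q\oplus\R^2$ for some bundle $Q$. For odd $n$, this holds because $X$ has a nowhere vanishing vector field. For even $n$, the only obstruction is $w_n(TX)$~\cite[\S12]{MS}, which is zero. Thus $NX\oplus Q$ is stably trivial of rank $d-1$. If $d-1>n$, it is trivial~\cite{Hus}. If $d-1=n$, then $X$ is a compact hypersurface and $NX$ itself is trivial.

In both cases, there is a continuous $B\colon X\to\R^{(d-1)\times d}$ with $B(x)$ injective on $N_xX$. By uniform approximation, we may take $B$ polynomial. Let $\pi$ be the nearest point map onto $X$, which is analytic on a tubular neighborhood. Then $g(x)\coloneqq B(\pi(x))(x-\pi(x))$ is admissible.
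\end{proof}

\section{RSSQP method and its quadratic convergence}\label{sec:rssqp}
Every closed submanifold $X$ has a smooth description by equalities that satisfies the GCQ. To see this, embed $NX$ in a trivial bundle. On a tubular neighborhood $U$, this gives a map $G$ with zero set $X$ and $\ker\rmD G=TX$ along $X$. With a cutoff function $\varphi$ as in Theorem~\ref{thm:main}, take $g\coloneqq(\varphi G,1-\varphi)$. This section shows that the stabilized method succeeds on all equality descriptions satisfying the GCQ, whatever $NX$ is.

We recall the features of~\cite[Algorithm~1]{YO} that are needed for $\ell=0$. It generates pairs $(x_k,y_k)$, auxiliary multipliers $\widehat y_k$ in a fixed compact set, and parameters $\sigma_k>0$. Each iteration solves~\eqref{pro:stab} with $(x,y,H,\sigma)=(x_k,\widehat y_k,H_k,\sigma_k)$. A line search then decreases
\[
F(x;\widehat y_k,\sigma_k)\coloneqq f(x)+\frac1{2\sigma_k}\|\sigma_k\widehat y_k-g(x)\|^2,
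\]
and one of three updates follows.
\begin{description}
\item[{\rm (U1)}] The multipliers change and $\sigma_k$ is kept. This can happen only if $\|g(x_{k+1})\|\le\max\{\phi_0,\psi_0/\theta\}$, where $\phi_0,\psi_0>0$ and $\theta\in(0,1)$ are input parameters.
\item[{\rm (U2)}] The multipliers change and $\sigma_{k+1}\le\sigma_k/2$.
\item[{\rm (U3)}] The multipliers and $\sigma_k$ are kept.
\end{description}
Algorithm~\ref{alg} adds a local phase that leaves the state of this outer method unchanged. Hybrid schemes of this kind are standard; see~\cite{ISU}.

\begin{algorithm}[ht]\caption{(RSSQP method with a local phase)}\label{alg}
\begin{algorithmic}[1]
\Require Initialize~\cite[Algorithm~1]{YO}. Stop whenever a pair with $r=0$ is generated.
\For{$k=1,2,\dots$}
\State Obtain $(x_k,y_k)$ by one iteration of~\cite[Algorithm~1]{YO}, and set $(x,y)\gets(x_k,y_k)$.
\Loop
\State Form system~\eqref{eq:stab} with $H=\Hess_xL(x,y)$ and $\sigma=r(x,y)$.
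\State Leave the loop unless it has a unique solution $(\xi,\delta)$ and
\[
\|\xi\|+\|\delta\|\le\sqrt\sigma, \qquad r(R_x(\xi),y+\delta)\le\sigma/2.
\]
\State Set $(x,y)\gets(R_x(\xi),y+\delta)$.
\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
~
\begin{description}
\item[{\rm (A1)}] We have $\ell=0$, the functions $f$ and $g$ are of class $C^3$, and $X$ is a submanifold on which the GCQ holds. All critical points of $f|_X$ are nondegenerate.
\item[{\rm (A2)}] The self-adjoint operators $H_k$ are uniformly bounded, and $H_k+\sigma_k^{-1}\rmD g(x_k)^*\rmD g(x_k)$ is uniformly coercive.
\item[{\rm (A3)}] Algorithm~\ref{alg} does not stop, and all its primal points lie in a bounded set.
\end{description}
\end{assumption}

Condition (A2) holds, for example, when each $H_k$ is the identity. The following alternative is established in the proofs of~\cite[Propositions~4.3 and~4.4]{YO}.

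\begin{proposition}[\cite{YO}]\label{prop:YO}
Suppose that Assumption~\ref{ass} holds and that there are infinitely many outer iterations. Then there is a subsequence along which either $(x_k,y_k)$ converges to a KKT pair, or
\[
x_k\to p,\quad \rmD g(p)^*[g(p)]=0,\quad y_k=\widehat y_{k-1}-\frac{g(x_k)}{\sigma_{k-1}},\quad \|\grad_xL(x_k,y_k)\|\to0.
\]
\end{proposition}

The local estimate is a Riemannian form of the analysis of Izmailov and Solodov~\cite{IS}. Under (A1), it holds at every multiplier. We prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:local}
Suppose that {\rm (A1)} holds, and let $(p,y^*)$ be a KKT pair. There is $K>0$ such that, for all $(x,y)$ near $(p,y^*)$ with $\sigma\coloneqq r(x,y)>0$, system~\eqref{eq:stab} with $H=\Hess_xL(x,y)$ has a unique solution, and
\[
\|\xi\|+\|\delta\|\le K\sigma, \qquad r(R_x(\xi),y+\delta)\le K\sigma^2.
\]
\end{lemma}

In the next proof, the multipliers are bounded by means of~\eqref{eq:eb}. This argument is used for augmented Lagrangian methods in~\cite{AHPS,KK}.

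\begin{theorem}\label{thm:rssqp}
Under Assumption~\ref{ass}, one of the following assertions holds:
\begin{description}
\item[{\rm (i)}] some local phase never ends, and its iterates converge Q-quadratically to a KKT pair;
\item[{\rm (ii)}] $\{x_k\}$ accumulates at an infeasible stationary point of $\|g\|^2$.
\end{description}
If $\M$ is compact and $\|g(x_0)\|$, $\phi_0$, $\psi_0$, and $\sigma_0$ are sufficiently small, then {\rm (i)} holds.
\end{theorem}

\begin{proof}
Suppose that some local phase never ends, and let $r_i$ be its residuals. They decrease at least geometrically, so the step lengths, which are at most $\sqrt{r_i}$, are summable. By (A3) and the completeness of $\M$, the iterates converge. Their limit has zero residual and is a KKT pair.

Let $e_i$ be the primal-dual distance to the limit. For large $i$, the Lipschitz continuity of $r$ gives $r_i\le Ke_i$. Lemma~\ref{lem:local} gives $e_i\le K\sum_{j\ge i}r_j\le2Kr_i$ and $r_{i+1}\le Kr_i^2$. Hence $e_{i+1}=O(e_i^2)$, which is (i).

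Suppose now that every local phase ends and that (ii) fails. We claim that a subsequence of $\{(x_k,y_k)\}$ converges to a KKT pair. Only the second case of Proposition~\ref{prop:YO} needs attention, and there $p\in X$. The vectors
\[
\sigma_{k-1}^{-1}\rmD g(x_k)^*[g(x_k)]=\grad_xL(x_k,y_k)-\grad_xL(x_k,\widehat y_{k-1})
\]
are bounded along the subsequence. By~\eqref{eq:eb}, so are $g(x_k)/\sigma_{k-1}$ and $y_k$. This proves the claim.

Start a local phase from a sufficiently late member of the convergent subsequence. While its iterates stay in the neighborhood given by Lemma~\ref{lem:local}, both tests are passed. Their total displacement is then $O(r(x_k,y_k))$, so by induction they never leave that neighborhood. This local phase never ends, which is a contradiction.

Finally, let $\M$ be compact and $\sigma_0\le1$. Consider the outer iterates from one update of type (U1) or (U2) to the next, starting at $x_a$ with parameters $(\widehat y,\sigma)$. Since $F$ does not increase,
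\[
\|\sigma\widehat y-g(x_k)\|^2\le\|\sigma\widehat y-g(x_a)\|^2+2\sigma(\max f-\min f),
\]
and so $\|g(x_k)\|\le\|g(x_a)\|+K\sqrt\sigma$. The same holds before the first update, with $a=0$. Sum these bounds from the last update (U1), or from the start if there is none. Each update (U2) at least halves $\sigma$, and therefore
\[
\|g(x_k)\|\le\max\{\|g(x_0)\|,\phi_0,\psi_0/\theta\}+4K\sqrt{\sigma_0} \qquad \text{for all } k.
\]
By~\eqref{eq:eb} and compactness, $\|g\|$ is bounded away from zero on the infeasible stationary points. Hence (ii) is impossible when the right-hand side is small.
\end{proof}

\section{Examples}\label{sec:ex}
First, let $\M=\mathbb{RP}^d$ with $d\ge2$, represented by unit vectors up to sign. Let $X$ consist of the lines orthogonal to a fixed vector $b\ne0$. Its normal bundle is the nontrivial line bundle. By Theorem~\ref{thm:main}, this single orthogonality requirement has no CAKKT-regular description.

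The natural description $g(x)=\langle b,x\rangle x$ satisfies the GCQ. Its linearization is
\[
\langle b,x+\xi\rangle x+\langle b,x\rangle\xi=0, \qquad \xi\perp x.
\]
If $\langle b,x\rangle\ne0$, the component orthogonal to $x$ forces $\xi=0$, and the remaining equation fails. Thus the RSQP subproblem is infeasible at every infeasible point. In contrast, Theorem~\ref{thm:rssqp} gives quadratic convergence from every point near $X$ for small input parameters.

Second, let $X$ be the Grassmannian of $k$-planes in $\R^N$, where $0<k<N$. Its tangent bundle is not stably trivial unless $X$ is $\mathbb{RP}^1$, $\mathbb{RP}^3$, or $\mathbb{RP}^7$~\cite{TZ}. Apart from these cases, no embedding of $X$ in a Euclidean space has a CAKKT-regular description.

The usual equations $P^2=P$ and $\operatorname{tr}P=k$ for symmetric matrices satisfy the GCQ. If $P$ has eigenvalues $\lambda_i$, the derivative of $P^2-P$ has eigenvalues $\lambda_i+\lambda_j-1$. It is therefore invertible almost everywhere, and every feasible point is an AKKT point of every objective function. Counting Schubert cells gives $\chi(X)\equiv\binom Nk\pmod2$. When this number is odd, Corollary~\ref{cor:euler} shows that every analytic system of equations satisfying the GCQ has the same defect. For such systems, the stopping test $r(x,y)\le\epsilon$ is passed arbitrarily near every feasible point by a suitable $y$.

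Third, let $X$ be the set of $N_1\times N_2$ matrices of rank at most $k$, where $0<k<\min\{N_1,N_2\}$. The matrices of rank $k$ form a smooth piece, whose normal space at $Z$ is $\ker Z^\top\otimes\ker Z$. Consider the loop $\operatorname{diag}(I_{k-1},uu^\top,0)$ with $u=(\cos\alpha,\sin\alpha)^\top$ and $0\le\alpha\le\pi$. One basis vector of each kernel returns with the opposite sign. The orientation of the normal space thus changes by the factor $(-1)^{N_1+N_2}$. If $N_1+N_2$ is odd, Theorem~\ref{thm:frame} shows that every description fails to be CAKKT-regular at some matrix of rank exactly $k$, where $X$ is smooth.

\section{Conclusion}\label{sec:con}
For smooth feasible sets, triviality of the normal bundle is the exact condition under which degeneracy can be removed by rewriting the constraints. Weakening the LICQ as far as CAKKT-regularity admits more descriptions but no further sets. On the remaining sets, the CAKKT conditions cannot by themselves certify the KKT conditions, and ordinary SQP loses either its multipliers or its superlinear estimate. The stabilized method still converges quadratically on them.

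Two limitations should be noted. The bound $\gamma\ge1/2$ concerns a single step from the worst nearby points, and it does not exclude fast convergence of particular discrete trajectories. Also, our reformulations are embeddings. Parametrizations with fibers of positive dimension, such as the Stiefel manifold over the Grassmannian, can avoid the obstruction, but their solutions are not isolated. It would be interesting to extend Theorem~\ref{thm:main} to a classification of singular feasible sets.

\appendix

\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Write $a_j(x)\coloneqq\grad c_j(x)$ and $P_x\coloneqq\{\lambda\in\R^A_+;\ \sum_j\lambda_ja_j(x)=0\}$. Let $\mathcal S_x$ be the family of supports of elements of $P_x$. We first show that $\mathcal S_x$ does not depend on $x$.

We have $\beta_T(x)=0$ if and only if $T$ contains a nonempty member of $\mathcal S_x$. By hypothesis, the minimal nonempty members of $\mathcal S_x$ are therefore independent of $x$. Every union of supports is a support, as one sees by adding vectors. Conversely, every support is a union of minimal ones. Indeed, given $0\ne\lambda\in P_x$, choose $\lambda'\in P_x$ with minimal nonempty support inside that of $\lambda$. Subtract the largest multiple of $\lambda'$ that preserves nonnegativity, and use induction on the size of the support.

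Thus $\mathcal S_x=\mathcal S$ is constant. It contains $A$, because each $-a_j(x_0)$ is a nonnegative combination of the $a_i(x_0)$. Take a maximal chain $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_e=A$ in $\mathcal S$. Pick $j_i\in T_i\setminus T_{i-1}$, and put $I\coloneqq A\setminus\{j_1,\dots,j_e\}$.

Fix $x\in S$ and vectors $\lambda^i\in P_x$ with support $T_i$. The relation given by $\lambda^i$ expresses $a_{j_i}(x)$ through vectors indexed by $I\cup\{j_1,\dots,j_{i-1}\}$. By induction, $\{a_j(x)\}_{j\in I}$ spans the same space as $\{a_j(x)\}_{j\in A}$.

To prove independence, suppose that $\sum_jb_ja_j(x)=0$ for some $b\ne0$ supported in $I$. Let $i\ge1$ be the least index such that $T_i$ contains the support of $b$. After a change of sign, $b$ has a positive entry in $T_i\setminus T_{i-1}$. Let $\tau>0$ be the largest number with $\lambda^i-\tau b\ge0$ on $T_i\setminus T_{i-1}$. For large $B$, the vector $\lambda^i-\tau b+B\lambda^{i-1}$ belongs to $P_x$. Its support contains $T_{i-1}\cup\{j_i\}$, because $b_{j_i}=0$, and is a proper subset of $T_i$. This contradicts the maximality of the chain.

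Hence $\{a_j(x)\}_{j\in I}$ is linearly independent at every $x\in S$. At $x_0$ it spans the normal space, so $|I|=\kappa$. It is therefore a basis of $N_xS$ at every point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Identify the tangent spaces near $p$ with $\R^d$ by a smooth orthonormal frame. Put $J\coloneqq\rmD g(x)$, $J_*\coloneqq\rmD g(p)$, and $H_*\coloneqq\Hess_xL(p,y^*)$. Let $\Pi$ be the orthogonal projection onto $W\coloneqq\im J_*$, and let $\Pi^\perp\coloneqq I-\Pi$.

The function $L(\cdot,y^*)$ agrees with $f$ on $X$ and is stationary at $p$. Hence the restriction of the form $H_*$ to $\ker J_*=T_pX$ is the Hessian of $f|_X$, which is nondegenerate. It follows that
\[
\mathcal K(v,\eta)\coloneqq(H_*v-J_*^\top\eta,\ J_*v)
\]
is an injective, and thus invertible, linear map of $\R^d\times W$ to itself.

Let $v\coloneqq\exp_p^{-1}x$. As $(x,y)\to(p,y^*)$,
\[
(\grad_xL(x,y),\ \Pi g(x))=\mathcal K(v,\Pi(y-y^*))+o(\|v\|).
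\]
Therefore $\|v\|\le K\sigma$. Since $g(x)=J_*v+O(\|v\|^2)$, we obtain
\begin{align}\label{eq:small}
\|J-J_*\|\le K\sigma, \qquad \|\Pi^\perp g(x)\|\le K\sigma^2.
\end{align}

For arbitrary $(\xi,\delta)$, put $b_1\coloneqq H\xi-J^\top\delta$ and $b_2\coloneqq J\xi+\sigma\delta$. Using $J_*^\top\Pi^\perp=0$, we find
\begin{gather*}
\mathcal K(\xi,\Pi\delta)=\big(b_1+(J-J_*)^\top\Pi^\perp\delta,\ \Pi b_2\big)+o(\|\xi\|+\|\Pi\delta\|),\\
\sigma\Pi^\perp\delta=\Pi^\perp b_2-\Pi^\perp(J-J_*)\xi.
\end{gather*}
By~\eqref{eq:small}, these identities give
\[
\|\xi\|+\|\Pi\delta\|\le K(\|b_1\|+\|b_2\|+\sigma\|\Pi^\perp\delta\|), \qquad \|\Pi^\perp\delta\|\le\sigma^{-1}\|\Pi^\perp b_2\|+K\|\xi\|.
\]
For small $\sigma$, they combine to
\[
\|\xi\|+\|\delta\|\le K\big(\|b_1\|+\|b_2\|+\sigma^{-1}\|\Pi^\perp b_2\|\big).
\]
Thus system~\eqref{eq:stab} is nonsingular. Taking $b_1=-\grad_xL(x,y)$ and $b_2=-g(x)$, and using~\eqref{eq:small}, we get $\|\xi\|+\|\delta\|\le K\sigma$.

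Finally, the derivative of $\grad_xL(\cdot,y)$ in the frame differs from $H$ by connection terms of size $O(\|\grad_xL(x,y)\|)=O(\sigma)$. Taylor's formula and~\eqref{eq:stab} now yield
\begin{align*}
\grad_xL(R_x(\xi),y+\delta)&=\grad_xL(x,y)+H\xi-J^\top\delta+O(\sigma^2)=O(\sigma^2),\\
g(R_x(\xi))&=g(x)+J\xi+O(\sigma^2)=-\sigma\delta+O(\sigma^2)=O(\sigma^2).
\end{align*}
This is the second estimate.
\end{proof}

\end{document}
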